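\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\src}{\mathrm{source}}
\newcommand{\snk}{\mathrm{sink}}

\begin{document}

\title{Solution Path of Time-varying Markov Random Fields\\ via a Single Shortest Path Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimator of Fattahi and G\'omez for sparse time-varying Markov random fields (MRFs), which combines an $\ell_0$ penalty on the parameters with an $\ell_q$ penalty on their changes. Their main theorem states that, for $p$ parameters, horizon $T$ and $q\in\{0\}\cup[1,\infty)$, the estimator can be computed for all values of the regularization parameter in $\cO(pT^3)$ time. Its proof uses a dynamic program whose costs are themselves constrained optimization problems, solved by one algorithm for $q=0$ and by another for $q\ge1$. We give a short, self-contained proof that has no such subproblems. Once zero is treated as a third bound on each variable, one deformation argument reduces each coordinate to a shortest path problem with $\cO(T)$ nodes and closed-form arc lengths. The argument also covers the remaining exponents $0<q<1$.
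\end{abstract}

\section{Introduction}

Dependencies among genes, or among traded assets, change over time, and only a few of them are present at any moment. A \emph{time-varying MRF} describes such a system by a sequence of sparse parameter vectors. An estimator of this sequence must weigh sparsity against stability in time, and the weight is usually chosen by cross-validation. One therefore wants the \emph{solution path}: an optimal estimate for every weight. \citet{FG23} showed that their estimator, ProxGL, has a solution path computable in $\cO(pT^3)$ time, although its objective is discontinuous.

\subsection{Nested Dynamic Programming}

The proof in \citet[\S5]{FG23} has two levels.\footnote{Numbering and comparisons refer to the arXiv version of that paper.} The outer level is a dynamic program that places the zeros of a coordinate. It needs the optimal cost between every pair of possible zeros, and the inner level supplies these costs. For $q=0$, the inner level is a greedy algorithm, proved optimal by a matching lower bound. For $q\geq1$, it is a second dynamic program that places the active bounds. That program rests on optimality conditions derived separately for $q=1$ and $q>1$.

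\subsection{Our contributions}

A zero and an active bound do the same job: each fixes a variable at a known value, and so separates the past from the future. We place both at once.
\begin{itemize}
\item[-] \textbf{One recursion:} The algorithm is the usual shortest path recursion with a counter. The inner level disappears, because each arc length is given by a formula.
\item[-] \textbf{One structural argument:} We move a feasible point toward its interpolant until it meets a bound (Lemma~\ref{lem:path}). This needs no optimality conditions and no analysis of a greedy method.
\item[-] \textbf{All exponents:} The bound $\cO(pT^3)$ holds for every $q\geq0$ (Theorem~\ref{thm:main}). The new range $0<q<1$ takes one extra paragraph.
\end{itemize}

\noindent\textbf{Notations.} We set $|d|^0=1$ for $d\neq0$ and $|0|^0=0$. For a vector $v$ and $q\ge 0$, we write $\|v\|_q^q=\sum_i|v_i|^q$ and $\|v\|_0=\sum_i|v_i|^0$. For a real sequence $x=(x_a,\dots,x_b)$, its \emph{variation} and its number of zeros are
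\[
V(x)=\sum_{t=a+1}^b|x_t-x_{t-1}|^q,\qquad Z(x)=\#\{t:x_t=0\}.
\]
Arithmetic operations, comparisons and evaluations of $|d|^q$ take unit time.

\section{Problem Formulation}

At each time $t=0,\dots,T$, with $T\ge1$, the MRF has an unknown parameter in $\bR^p$. We are given a preliminary estimate $\eta_t\in\bR^p$ and a tolerance $\lambda_t\geq0$. In \citet{FG23}, $\eta_t$ is the approximate backward mapping $\widetilde F^*(\widehat\mu_t)$ of the empirical moments, and it is an input to their algorithm as well. For $\gamma\in[0,1]$ and $q\geq 0$, the estimator is any solution of
\begin{equation}\label{eq:proxgl}\tag{ProxGL}
\boxed{\begin{aligned}
\min_{\theta_0,\dots,\theta_T\in\bR^p}\quad&\gamma\sum_{t=0}^T\|\theta_t\|_0+(1-\gamma)\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_q^q\\
\text{s.t.}\quad&\|\theta_t-\eta_t\|_\infty\leq\lambda_t,\qquad t=0,\dots,T.
\end{aligned}}
\end{equation}
Our subject is its computation. Its statistical properties do not depend on the algorithm, and we do not revisit them.

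\section{Related Work}

\paragraph{Time-varying MRF.}
The closest work is \citet{FG23}. From it we take the separation by coordinates, the use of a sparsity count to handle all $\gamma$ together, and the observation that for $q\ge 1$ one may interpolate linearly between active bounds. Earlier, \citet{FG21} solved the case of $q=0$ and one fixed $\gamma$ in $\cO(pT^2)$ time by a shortest path computation.

\paragraph{Sparsity-promoting optimization.}
\citet{LFGK} solve tridiagonal convex quadratic problems with indicators by a shortest path whose nodes are the zeros of the solution. \citet{BFGK} give an algorithm for trees. In those problems the continuous variables have no bounds. Recovering an $\ell_0$ path as the lower envelope of finitely many lines is standard; see \citet{HV}.

\paragraph{Shortest paths and taut strings.}
For $q\geq1$ and without the sparsity term, each coordinate is a taut string problem; see \citet{KSS} and its references. For these exponents our graph is a visibility graph in the sense of \citet{LW}, with extra nodes at height zero. Adding a resource counter to the shortest path recursion is classical \citep{J}. The proof of Lemma~\ref{lem:path} imitates the textbook method of reaching a vertex of a polytope by making more constraints active. Our contribution is to put zeros and bounds in one graph, and to show by this method that the graph is exact for every $q\ge0$.

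\section{Proposed Method}

The following theorem contains Theorem~1 of \citet{FG23}. As in that paper, the path is computed coordinate by coordinate.

\begin{theorem}[Efficient algorithm]\label{thm:main}
For any $q\geq0$, the solution path of \ref{eq:proxgl} over $\gamma\in[0,1]$ is computable in $\cO(pT^3)$ sequential time. For each coordinate, the output is a cover of $[0,1]$ by at most $T+2$ intervals, with one trajectory in $\bR^{T+1}$ per interval. For every $\gamma$, choosing in each coordinate a trajectory whose interval contains $\gamma$ gives an optimal solution.
\end{theorem}

Both the objective and the constraints of \ref{eq:proxgl} separate over the coordinates. Fix a coordinate $i$, and let $I_t=[\ell_t,u_t]=[\eta_{t;i}-\lambda_t,\eta_{t;i}+\lambda_t]$. Call a sequence \emph{feasible} if $x_t\in I_t$ wherever $x_t$ is defined. The problem for this coordinate is
\begin{equation}\label{eq:scalar}
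\min\big\{\gamma\,(T+1-Z(x))+(1-\gamma)\,V(x)\ :\ x=(x_0,\dots,x_T)\text{ feasible}\big\}.
\end{equation}
Theorem~\ref{thm:main} thus follows by applying Proposition~\ref{prop:scalar} below $p$ times.

\section{Efficient Algorithm}

\begin{proposition}\label{prop:scalar}
For any $q\ge 0$, one can find in $\cO(T^3)$ time at most $T+2$ intervals covering $[0,1]$ and, for each interval, a sequence that solves \eqref{eq:scalar} for all $\gamma$ in it.
\end{proposition}

We define a graph in \S\ref{sec:graph}, show in \S\ref{sec:exact} that it suffices to search its paths, and carry out the search in \S\ref{sec:param}.

\subsection{Shortest path formulation}\label{sec:graph}

An \emph{anchor} is a pair $(t,v)$ with $v\in\{\ell_t,0,u_t\}\cap I_t$. It is a \emph{zero anchor} if $v=0$. For $a<b$, a \emph{bridge} from $(a,v)$ to $(b,w)$ is a sequence $(z_a,\dots,z_b)$ with $z_a=v$ and $z_b=w$ that is
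\begin{itemize}
\item[-] an arithmetic progression, if $q\geq1$;
\item[-] a step $(v,\dots,v,w,\dots,w)$, if $q<1$.
\end{itemize}
All bridges with these endpoints have the same variation, namely
\begin{equation}\label{eq:length}
\frac{|w-v|^q}{(b-a)^{q-1}}\quad\text{if }q\geq1,\qquad\qquad |w-v|^q\quad\text{if }q<1.
\end{equation}
The nodes of our graph are the anchors, a source and a sink. Its arcs are:
\begin{itemize}
\item[-] $(a,v)\to(b,w)$, of length \eqref{eq:length}, if $a<b$ and a feasible bridge joins the two anchors;
\item[-] $\src\to(b,w)$, of length $0$, if $w\in I_t$ for all $t\leq b$;
\item[-] $(a,v)\to\snk$, of length $0$, if $v\in I_t$ for all $t\geq a$.
\end{itemize}
The graph is acyclic, with $\cO(T)$ nodes and $\cO(T^2)$ potential arcs. Each arc is tested, and its bridge recorded, by one scan of the intervals. (For a step, keep $v$ as long as it is feasible, up to time $b-1$, and test $w$ on the rest.) The graph is therefore built in $\cO(T^3)$ time.

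For a source--sink path $P$, let $c(P)$ be its length and $Z(P)$ its number of zero anchors. Join the recorded bridges along $P$, and extend by constants before the first anchor and after the last. The result is a feasible sequence $x^P\in\bR^{T+1}$ with
\begin{equation}\label{eq:sound}
V(x^P)=c(P),\qquad Z(x^P)\geq Z(P).
\end{equation}

\subsection{Exactness of the formulation}\label{sec:exact}

We first note that, if the bounds are ignored, any sequence can be deformed into a bridge without exceeding its initial variation.

\begin{lemma}\label{lem:bridge}
For every $y=(y_a,\dots,y_b)$ with $a<b$, there is a bridge $z$ from $(a,y_a)$ to $(b,y_b)$ such that $V((1-s)y+sz)\leq V(y)$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
Assume that $y$ is not constant, since otherwise $z=y$ works. Let $d_t=y_t-y_{t-1}$.

\smallskip\noindent\underline{\emph{Case $q\geq1$.}} Every increment of the bridge $z$ equals the mean of the $d_t$. Hence $V(z)\leq V(y)$ by Jensen's inequality, and the claim follows because $V$ is convex.

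\smallskip\noindent\underline{\emph{Case $q=0$.}} Let $z$ take its step at a time when $y$ changes. Then $(1-s)y+sz$ can change only when $y$ does.

\smallskip\noindent\underline{\emph{Case $0<q<1$}} (not needed for the original theorem). Let $z$ take its step at a time $j$ that maximizes $|d_j|$. The increments of $(1-s)y+sz$ are $(1-s)d_t$ for $t\neq j$, and $d_j+s\sum_{t\neq j}d_t$ at $j$. Bernoulli's inequality $(1+r)^q\leq1+qr$, valid for $r\geq-1$, gives $|(1-s)d_t|^q\leq(1-qs)|d_t|^q$ and
\[
\Big|d_j+s\sum_{t\neq j}d_t\Big|^q\leq|d_j|^q+qs\sum_{t\neq j}|d_j|^{q-1}|d_t|\leq|d_j|^q+qs\sum_{t\neq j}|d_t|^q.
\]
These upper bounds add up to $V(y)$.
\end{proof}

The next lemma is the converse of \eqref{eq:sound}.

\begin{lemma}\label{lem:path}
For every feasible $x\in\bR^{T+1}$, some source--sink path $P$ has $c(P)\leq V(x)$ and $Z(P)\geq Z(x)$.
\end{lemma}

\begin{proof}
Call $t$ a \emph{contact} of a sequence $y$ if $(t,y_t)$ is an anchor. Among all feasible $y$ with $V(y)\leq V(x)$ and $Z(y)\geq Z(x)$, choose one with the most contacts. It has at least one. Otherwise it has no zeros to lose, and adding the constant $\min_t(u_t-y_t)$ to it would create a contact.

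Let $z$ agree with $y$ at the contacts, follow the bridges of Lemma~\ref{lem:bridge} between consecutive contacts, and be constant up to the first contact and from the last one on. For $s\in[0,1]$, the sequence $y^s=(1-s)y+sz$ keeps all contacts of $y$, including its zeros. Moreover, $V(y^s)\leq V(y)$. Indeed, Lemma~\ref{lem:bridge} applies between consecutive contacts, and all other increments are multiplied by $1-s$.

Suppose that $z$ is infeasible, and take the largest $s\in[0,1]$ for which $y^s$ is feasible. Then $s<1$, so some entry with $z_t\neq y_t$ has reached $\ell_t$ or $u_t$. This is a new contact, contrary to the choice of $y$. Hence $z$ is feasible. The anchors at the contacts of $y$ therefore define a source--sink path $P$, and it has $c(P)=V(z)\leq V(x)$ and $Z(P)=Z(y)\geq Z(x)$.
\end{proof}

\subsection{Recovering the solution path}\label{sec:param}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
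Write $c(\alpha,\beta)$ for the length of an arc. Let $\zeta(\beta)=1$ if the node $\beta$ is a zero anchor, and $\zeta(\beta)=0$ otherwise. For $k=0,\dots,T+1$, let $D(\beta,k)$ be the least length of a path from the source to $\beta$ with exactly $k$ zero anchors. For $\beta\neq\src$, considering the last arc gives
\begin{equation}\label{eq:dp}
D(\beta,k)=\min_{\alpha\to\beta}\big\{D(\alpha,k-\zeta(\beta))+c(\alpha,\beta)\big\}.
\end{equation}
Here $D(\src,0)=0$, $D(\src,k)=\infty$ for $k>0$, and $D(\cdot,-1)=\min\emptyset=\infty$. Processing the nodes in time order uses each arc $T+2$ times, and so takes $\cO(T^3)$ time.

For each $k$ with $D(\snk,k)<\infty$, trace back a minimizing path $P$, put $x^{(k)}=x^P$, and define the affine function
\[
L_k(\gamma)=\gamma\,(T+1-k)+(1-\gamma)\,D(\snk,k).
\]
By Lemma~\ref{lem:path}, such $k$ exist, and every feasible sequence has objective value at least $\min_kL_k(\gamma)$ in \eqref{eq:scalar}. By \eqref{eq:sound}, the objective value of $x^{(k)}$ is at most $L_k(\gamma)$. Thus $x^{(k)}$ is optimal throughout
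\[
\Gamma_k=\{\gamma\in[0,1]:L_k(\gamma)\leq L_{k'}(\gamma)\text{ for all }k'\}.
\]
These sets cover $[0,1]$. Each is an interval, possibly empty, found by solving $\cO(T)$ linear inequalities in $\gamma$. Computing all $x^{(k)}$ and $\Gamma_k$ takes a further $\cO(T^2)$ time.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The graph has two further uses.

\begin{remark}[All sparsity levels]
\citet[\S5.2]{FG23} also minimize $V$ over the feasible sequences with at most $m$ nonzeros, for every $m$. By Lemma~\ref{lem:path} and \eqref{eq:sound}, this minimum equals $\min_{k\geq T+1-m}D(\snk,k)$. When it is finite, the corresponding $x^{(k)}$ attains it.
\end{remark}

\begin{remark}[Fixed parameter]
For a single $\gamma$ the counter is unnecessary. It suffices to find a shortest path for the arc lengths $(1-\gamma)c(\alpha,\beta)-\gamma\zeta(\beta)$, which takes $\cO(T^2)$ time since the graph is acyclic. The graph can also be built in $\cO(T^2)$ time. For $q\geq1$, the arc $(a,v)\to(b,w)$ exists exactly when
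\[
\frac{w-v}{b-a}\in\bigcap_{a<t\leq b}\Big[\frac{\ell_t-v}{t-a},\frac{u_t-v}{t-a}\Big],
\]
and the intersection is updated in constant time as $b$ grows. For $q<1$, compute for each anchor the maximal run of times around it on which its value is feasible. The arc exists exactly when the runs of its two ends cover $\{a,\dots,b\}$. Hence the bound $\cO(pT^2)$ of \citet{FG21} for fixed $\gamma$ extends from $q=0$ to all $q\geq0$.
\end{remark}

\section{Conclusion}

Treating zero as a third bound reduces the solution path of \ref{eq:proxgl}, for every $q\geq0$, to the single recursion \eqref{eq:dp}. Since the graph can be built in quadratic time, the counter $k$ is the only source of the cubic cost. We leave open whether the whole path can be found in $\cO(pT^2)$ time for every $q$.

\end{document}
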